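# The Computational Cost of Variable Selection via Partial Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC-simple algorithm of Bühlmann, Kalisch and Maathuis (2010) and the thresholded partial correlation (TPC) method of Li, Liu and Lou (2017) select variables consistently under partial faithfulness. With $p$ predictors, of which $d_0$ are active, they may need about $p^{d_0+1}$ tests. This paper asks (a) whether any polynomial-time method has the same guarantee, and (b) how much faithfulness makes selection tractable. Under the randomized exponential time hypothesis, the answer to (a) is no. For normal models satisfying all the conditions of Li, Liu and Lou, even discarding half of the predictors while keeping the active ones requires time $p^{\Omega(\sqrt{d_0})}$. For (b) we find an exact threshold. Suppose that the nonzero partial correlations with the response, up to order $K$, are at least $c$ in absolute value, and that the squared multiple correlation is at most $R^2$. Then $O(Kp)$ tests suffice if $(1-c^2)^{K+1}<1-R^2$, whereas time $p^{\Omega(K)}$ is necessary, for even $K$, if the inequality is reversed. We also show that learning a normal Bayesian network is NP-hard under randomized reductions, even with strong faithfulness, no hidden variables, and a known covariance matrix close to the identity.

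**Keywords and phrases:** Computational lower bound; model selection consistency; partial correlation; partial faithfulness; PC algorithm; sure screening; ultrahigh dimensional linear model.

## 1. Introduction

Penalized least squares methods such as the LASSO (Tibshirani, 1996) and SCAD (Fan and Li, 2001) were developed largely because best subset selection is too expensive. Their guarantees rest on coherence or eigenvalue conditions on the design.

Bühlmann, Kalisch and Maathuis (2010) proposed another route. Their PC-simple algorithm removes a predictor when some conditioning set makes its partial correlation with the response insignificant. It is justified by partial faithfulness, which holds for almost all values of the nonzero coefficients. Li, Liu and Lou (2017) adapted the method to elliptical distributions and established its consistency for exponentially many predictors.

These results concern statistical accuracy. On running time, Bühlmann, Kalisch and Maathuis give only a crude bound whose exponent grows with $d_0$. It has therefore been unclear whether faithfulness offers a way around the cost of best subset selection. There is reason to hope so. Faithfulness excludes the cancellations that hide a variable from low-order tests, and another genericity assumption, a random support, is known to make prediction tractable (Chandrasekaran, Meka and Stavropoulos, 2025).

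We prove three results.

1. No polynomial-time method is consistent under the conditions of Li, Liu and Lou, even if all low-order partial correlations are arbitrarily small. No such method can even screen out half of the predictors (Theorem 1).
2. An exact threshold, in the order and strength of faithfulness, separates linearly many tests from essentially exhaustive search (Theorem 2).
3. Strong faithfulness does not make causal structure learning tractable (Theorem 3).

The lower bounds in the first two assume the randomized exponential time hypothesis. The third needs only $\mathrm{NP}\ne\mathrm{RP}$.

Sparse regression is known to be hard for unrestricted designs (Natarajan, 1995; Zhang, Wainwright and Jordan, 2014; Foster, Karloff and Thaler, 2015). For normal designs, Gupte, Vafa and Vaikuntanathan (2024) give reductions from lattice problems, and Buhai, Ding and Tiegel (2024) give evidence of hardness for sample sizes below $d_0^2$. Lin, Mirrokni and Woodruff (2026) prove a condition-number barrier under a small-set expansion hypothesis. None of these works addresses faithfulness.

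For Bayesian networks, the NP-hardness theorem of Chickering, Heckerman and Meek (2004) uses distributions generated with hidden variables. Under faithfulness there are exponential lower bounds on the number of conditional independence tests (Mokhtarian et al., 2021; Franquesa Monés, Zhang and Uhler, 2026). Those bounds do not apply to methods that use the numerical values of the covariances. To our knowledge, ours are the first that apply to all algorithms under these faithfulness conditions.

Several of our devices are borrowed. Splitting the unknowns into groups follows Pătraşcu and Williams (2010). The rank-one argument for Theorem 1 comes from coding theory (Austrin and Khot, 2014). Bhattiprolu et al. (2025) combined that argument with the kernel of a random matrix to treat sparse vectors in real subspaces. The moment curve used for Theorem 2 appears in Erickson (1999). The new difficulty is that every low-order partial correlation must be controlled, by a reduction that does not know the active set.

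Section 2 states the results for linear models, and Section 3 treats causal models. Section 4 concludes, and the Appendix contains the proofs.

## 2. The cost of selection under partial faithfulness

### 2.1 Normal linear model and selection procedures

Consider the model

$$y=\mathbf x^T\boldsymbol\beta+\varepsilon, \tag{2.1}$$

where $\mathbf x\sim N_p(0,\Sigma)$ with $\Sigma>0$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathbf x$ with $\sigma>0$. Normal models are elliptical, so lower bounds for (2.1) also hold for elliptical linear models. Write $\mathcal A=\{j:\beta_j\ne0\}$ and $d_0=|\mathcal A|$.

For $j\notin S$, the partial correlation $\rho(y,x_j|x_S)$ has *order* $|S|$ and satisfies

$$1-\rho^2(y,x_j|x_S)=\frac{\operatorname{var}(y|x_S,x_j)}{\operatorname{var}(y|x_S)}. \tag{2.2}$$

Its estimate from $n$ observations is distributed as an ordinary sample correlation from $n-|S|$ observations. Bernstein's inequality therefore gives, with an absolute constant $C_0$,

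$$P\{|\hat\rho(y,x_j|x_S)-\rho(y,x_j|x_S)|\ge t\}\le C_0\exp\{-(n-|S|)t^2/C_0\}. \tag{2.3}$$

A *procedure* is a randomized algorithm that may request any number of independent observations and read their binary digits. Each digit read counts toward its running time.

**Definition 1.** A procedure *screens* a sequence of classes $\mathcal M_p$ if, for all large $p$ and every model in $\mathcal M_p$, it returns with probability at least $1/2$ a set of at most $p/2$ predictors containing $\mathcal A$.

This is much weaker than selection consistency, or than the sure screening property of Fan and Lv (2008) with a model of size less than $n\ll p$.

We use the following standard assumption; see Impagliazzo, Paturi and Zane (2001) for the deterministic version.

**Randomized exponential time hypothesis (rETH).** For some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ variables in time $O(2^{\delta_0N})$.

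### 2.2 Two variable selection algorithms

PC-simple and TPC start from all the predictors. At step $l$ they delete $j$ if $|\hat\rho(y,x_j|x_S)|$ is below a threshold for some set $S$ of $l-1$ other survivors. They stop when at most $l$ predictors remain. The two methods differ only in how the threshold is calibrated.

We compare them with a form of the grow-shrink algorithm of Margaritis and Thrun (1999).

**Algorithm 1** (threshold $t$, order $K$).

*Step 1.* Set $S=\emptyset$.

*Step 2.* While $|S|\le K$ and some $j\notin S$ has $|\hat\rho(y,x_j|x_S)|>t$, add the smallest such $j$ to $S$.

*Step 3.* Return $\{j\in S:|\hat\rho(y,x_j|x_{S\setminus\{j\}})|>t\}$.

### 2.3 Theoretical properties

We work with three conditions.

- **(C1)** Partial faithfulness: $\rho(y,x_j|x_S)\neq0$ for every $j\in\mathcal A$ and every $S\subseteq\{j\}^c$.
- **(C2)** Every $\rho(y,x_j|x_S)$ with $|S|\le K$ is either zero or at least $c$ in absolute value.
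- **(C3)** Every $\rho(y,x_j|x_S)$ and $\rho(x_j,x_l|x_S)$ with $j\ne l$ and $|S|\le K$ is at most $\tau<1$ in absolute value.

With $K=d_0$, these are (D1), (D4) and (D5) of Li, Liu and Lou (2017). Their (D2) and (D3) hold for normal variables with bounded variances.

Under (C1) and (C2) with $K\ge d_0$, the population version of PC-simple returns $\mathcal A$ using only tests of order at most $d_0$. By (2.3), the sample version with threshold $c/2$ is consistent whenever $d_0\log p=o(nc^2)$.

**Theorem 1.** *Assume rETH. There are absolute constants $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$ be a multiple of 10, let $m\ge3$ be an integer, and put $d_0=mk^2$. For suitable constants $C$ and $\tau<1$, let $\mathcal M_p$ consist of the models (2.1) that have $d_0$ active predictors and all variances at most $C$, and that satisfy (C1)–(C3) with*

$$K=d_0,\qquad c=(\log p)^{-C}.$$

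*Then no procedure with running time $O(p^{\gamma k})$ screens $\mathcal M_p$. For fixed $k$, one may take $\tau\to0$ as $m\to\infty$.*

Taking $m=3$ gives the lower bound $p^{\gamma\sqrt{d_0/3}}$. Taking $m$ large gives the following corollary.

**Corollary 1.** *Assume rETH, and fix $0<\tau<1$, $0<d<1/2$ and $0<\xi<1/5$. Consider any selection method whose running time is bounded by a fixed polynomial in $n$ and $p$. There is a sequence of normal models with fixed $d_0$ and $\log p=o(n^\xi)$, satisfying (C1)–(C3) with $K=d_0$, $c=n^{-d}$ and this $\tau$, along which the method selects $\mathcal A$ with probability less than $1/2$.*

Indeed, take $n=\lceil(\log p)^{C'}\rceil$ with $C'>\max(C/d,1/\xi)$, after choosing $k$ to make $\gamma k$ exceed the degree of the polynomial and choosing $m$ large. These models satisfy the hypotheses of Theorem 2 of Li, Liu and Lou. Hence no polynomial-time penalized, greedy or Bayesian method can match the guarantee of TPC, and neither can a polynomial-time modification of TPC.

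The next theorem drops (C3), which the consistency argument above did not use. It identifies how much faithfulness is needed for fast selection.

**Theorem 2.** *Let $0<c,R<1$. Let $\mathcal F_p$ consist of the models (2.1) that satisfy (C1), (C2), $d_0\le K$ and $\operatorname{var}(\mathbf x^T\boldsymbol\beta)\le R^2\operatorname{var}(y)$.*

*(a) Suppose $(1-c^2)^{K+1}<1-R^2$. Then Algorithm 1 with $t=c/2$ uses at most $(K+2)p$ tests, and it returns $\mathcal A$ with probability at least*

$$1-C_0(K+2)p\exp\{-(n-K)c^2/(4C_0)\}.$$

*(b) Suppose $(1-c^2)^{K+1}>1-R^2$, with $c,R,K$ fixed and $K\ge2k_0$ even. Under rETH, no procedure with running time $O(p^{\gamma K/2})$ screens $\mathcal F_p$.*

Part (a) is the usual variance-reduction argument for forward regression. Part (b) shows that no algorithm improves on the threshold given by that argument. In case (b), TPC needs only $O(\log p)$ observations and $O(p^{K+1})$ tests, so its exponent is optimal up to a constant factor. The hard models for (b) are nearly collinear, while those for Theorem 1 have well-conditioned covariances on every set of $d_0+2$ predictors.

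## 3. Selection in causal models

A normal vector $(x_1,\dots,x_p,y)$ is *faithful* to a directed acyclic graph (DAG) on these variables if its zero partial correlations are exactly those given by d-separation. It is *$\lambda$-strongly faithful* if, in addition, every nonzero partial correlation of every order is at least $\lambda$ in absolute value. The neighbors of $y$ are then the predictors that no conditioning set separates from $y$.

**Theorem 3.** *Suppose we are given the exact rational covariance matrix of a normal vector that is $p^{-17}$-strongly faithful to some DAG, with all eigenvalues in $[1/2,2]$. Unless $\mathrm{NP}=\mathrm{RP}$, no bounded-error randomized polynomial-time algorithm finds the neighbors of $y$. Under rETH, the problem requires time $2^{\Omega(p)}$.*

Exhaustive testing takes time $2^{O(p)}$, so the last bound is tight up to the constant in the exponent. The theorem applies a fortiori to finding the Markov equivalence class, and to methods that see only data.

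With $n=p^{40}$, the hard models satisfy the assumptions under which Kalisch and Bühlmann (2007) proved the PC algorithm consistent. One may add isolated variables to make the dimension exceed $n$. Thus their consistency theorem also has no polynomial-time counterpart unless $\mathrm{NP}=\mathrm{RP}$.

## 4. Conclusion

Faithfulness up to order $d_0$ makes the active set identifiable from few observations, but it does not remove the need for combinatorial search. In a normal linear model without restrictions on collinearity, that need disappears when the order of faithfulness crosses the threshold of Theorem 2.

The lower bounds are worst-case statements with large constants, and they do not conflict with good behavior in simulations. They concern selection, not prediction. Under (C3), we have not closed the gap between the exponents $\sqrt{d_0}$ and $d_0$.

## Appendix A: Proof of Theorem 1

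Throughout the Appendix, $N\to\infty$. Constants, and the polynomials written $\operatorname{poly}(N)$, may depend on the fixed parameters of the theorem unless they are called absolute. For a matrix, $\|\cdot\|$ is the operator norm.

We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $e$ vanishes with probability at most $e/q$ when its variables are drawn independently and uniformly from sets of size at least $q$.

All our reductions start from one problem.

**Problem U.** An integer system $B\mathbf z=\mathbf b$ has $N$ unknowns, at most $N$ equations, entries at most $2N^2$ in absolute value, and at most one solution in $\{0,1\}^N$. Decide whether it has such a solution.

**Lemma 1.** *A bounded-error randomized polynomial-time algorithm for U implies $\mathrm{NP}=\mathrm{RP}$. Under rETH, there is an absolute $\delta>0$ such that U cannot be decided in randomized time $O(2^{\delta N})$.*

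*Proof.* Write each clause of a 3-SAT formula as $l_1+l_2+l_3=1+u+u'$, where $u,u'$ are new 0–1 unknowns. Give all $N$ unknowns independent uniform weights $w_i\in\{1,\dots,2N\}$. If there is a solution, the solution of minimum weight is unique with probability at least $1/2$ (Mulmuley, Vazirani and Vazirani, 1987).

For each $0\le t\le2N^2$, append the equation $\sum w_iz_i=t$ and run an amplified algorithm for U. Repeating this a constant number of times decides satisfiability. This proves the first claim, since $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.

By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), rETH gives a lower bound exponential in the number of variables plus clauses. This proves the second claim. ∎

Split the unknowns into $k$ groups of size at most $\lceil N/k\rceil$. An *item* is a group $g$ together with a 0–1 assignment $\mathbf z_g$ to its unknowns. Its *label* is $\ell=kB_g\mathbf z_g-\mathbf b$, where $B_g$ consists of the corresponding columns of $B$. Labels have entries at most $6N^3$ in absolute value. A choice of one item from each group solves the system exactly when its labels sum to zero.

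An *encoding* is a randomized algorithm with running time $O(2^{C_1N/k})$, where $C_1$ is absolute. From an instance of U it produces variables $x_1,\dots,x_p,s$, as explicit linear combinations of independent standard normal variables, and it attaches an item to each $x_j$. We put $y=s+\varepsilon$, with $\varepsilon$ independent normal of fixed positive variance. The covariance matrix $\Sigma$ of $\mathbf x$ may be singular.

Call the output *good* if the following hold.

- **(G1)** We have $s=\sum_{j\in\mathcal A}\beta_jx_j$ with $|\mathcal A|=K$ and all $\beta_j\ne0$. The items of the solution are attached to members of $\mathcal A$.
- **(G2)** The variances, $\|\boldsymbol\beta\|$, and $\|\Sigma_{TT}^{-1}\|$ for all $|T|\le K+1$ are at most $2^{\operatorname{poly}(N)}$.

**Lemma 2.** *Let $x_j'=x_j+\eta g_j$, where the $g_j$ are new independent standard normal variables and $\eta=2^{-N^C}$ with $C$ large. For a good output there is a model (2.1) for $(\mathbf x',y')$, with active set $\mathcal A$, such that:*

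*(i) it satisfies (C1);*

*(ii) its covariances, and its partial correlations with the response of order at most $K$, are within $2^{-N^2}$ of those of $(\mathbf x,y)$;*

*(iii) the laws of $(\mathbf x',y')$ and $(\mathbf x',y)$ are within $2^{-N^2}$ in total variation.*

*Proof.* Put $y'=\sum_{j\in\mathcal A}\beta_j'x_j'+\varepsilon$. The covariance matrix of $\mathbf x'$ is positive definite. For $j\in\mathcal A$, the partial covariance $\operatorname{cov}(y',x_j'|x_S')$ is thus a linear function of $\boldsymbol\beta'$ with a positive coefficient on $\beta_j'$. So (C1) holds outside finitely many hyperplanes. Choose such a $\boldsymbol\beta'$ within $\eta$ of $\boldsymbol\beta$.

Every covariance changes by at most $\eta2^{\operatorname{poly}(N)}$. By (G2) and $\sigma>0$, so do the partial correlations in (ii). Given all the variables other than $\varepsilon$, the two responses are normal with variance $\sigma^2$, and their means differ by at most $\eta2^{\operatorname{poly}(N)}$ in $L^1$. This gives (iii). ∎

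We call this the *regular model*. Its partial correlations with the response are exactly zero when $S\supseteq\mathcal A$. By (iii), it can be sampled approximately without knowing $\mathcal A$.

**Lemma 3.** *Assume rETH. Suppose that on solvable instances the following event has probability at least $1/6$: the output is good, and whenever inactive predictors are deleted from its regular model so that $p'\ge2^{\delta N/(2k)}$ predictors remain, the resulting model belongs to $\mathcal M_{p'}$. If $k\ge k_0$, then no procedure screens $\mathcal M_p$ in time $O(p^{\gamma k})$. Here $k_0$ and $\gamma$ depend only on $\delta$ and $C_1$.*

*Proof.* Suppose that such a procedure exists. Run it on observations of $(\mathbf x',y)$. The digits that it reads can be simulated with total variation error $o(1)$ and with polynomial overhead of absolute degree, because every variable has variance at least $\eta^2$. It uses $2^{O(N)}$ observations, so Lemma 2(iii) shows that it succeeds with probability at least $1/3$.

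Apply it again to the retained predictors, with fresh observations, until fewer than $2^{\delta N/(2k)}$ remain. Abort if it exceeds its time limit or retains more than half of its input. There are at most $\log_2p$ rounds, so $\mathcal A$ survives with probability at least $3^{-\log_2p}\ge p^{-2}$. Then check all $k$-tuples of surviving items. There are at most $2^{\delta N/2}$ of them.

Repeat this $p^2$ times for each of a constant number of independent encodings. A solution, if one exists, is found with probability at least $2/3$. The total time is

$$2^{O(N/k)}\{p^{O(\gamma k)}+2^{\delta N/2}\},$$

with absolute constants in the exponents. Since $p=O(2^{C_1N/k})$, this contradicts Lemma 1 for small $\gamma$ and large $k$. ∎

**Proof of Theorem 1.** We construct an encoding in four steps. Assume that the instance has a solution.

**Step 1: Random tags.** Put

$$D=(k+1)^{10k},\qquad r=\lceil100N/\log_2D\rceil.$$

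A *tag* is a uniform integer point of $[-(D-1)/2,(D-1)/2]^r$. Let $\pi$ be the probability that $k$ independent tags sum to zero. Then

$$(kD)^{-r}\le\pi\le D^{-r}.$$

For the lower bound, symmetry shows that $\pi$ is the collision probability of a sum of $k/2$ tags, and this sum takes at most $(kD)^r$ values.

Make $M=\lfloor(2\pi)^{-1/k}\rfloor$ copies of every item, and call the copies *nodes*. Node $i$ inherits a group and a label $\ell_i$, and it receives an independent tag $h_i$. Let $H$ be the matrix with columns $h_i$, and let $L$ be the number of nodes. Since $2^N\le D^{0.01r}$ and $k\le D^{0.01}$,

$$L^k\le(2k)^k2^NM^k\le CD^{1.02r},\qquad L=O(2^{102N/k}). \tag{A.1}$$

A *transversal* consists of one node from each group. It is *valid* if both its labels and its tags sum to zero. Let $Z$ be the number of valid transversals.

Exactly $M^k$ transversals have label sum zero, so $EZ=M^k\pi\to1/2$. Disjoint transversals have independent tag sums. Two distinct overlapping ones both have tag sum zero with probability at most $\pi D^{-r}$. Hence

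$$EZ(Z-1)\le(EZ)^2+kM^{2k-1}\pi D^{-r}\le(EZ)^2(1+k^{r+1}/M).$$

As $D^{1/k}>k$, we have $k^r/M\to0$. Therefore

$$P(Z=1)\ge EZ-EZ(Z-1)\ge1/4-o(1).$$

Next put $\eta_0=1/(8k)$. We claim that, with probability $1-o(1)$,

$$\|H_IF\|\ge\eta_0\sqrt r \tag{A.2}$$

for $e\in\{1,2\}$, every set $I$ of at most $0.9ek$ nodes, and every $|I|\times e$ matrix $F$ with orthonormal columns.

Fix $I$ and $F$. By the Cauchy–Binet formula, some $e$ rows $J$ have $|\det F_J|\ge1/(2k)$. The singular values of $F_J$ are at most one, so the least of them is at least $1/(2k)$.

Condition on the tags outside $J$. If two values of $H_J$ both give $\|H_IF\|\le2\eta_0\sqrt r$, their corresponding columns differ by integer vectors of length at most $\sqrt r$. The number of such vectors is at most

$$\Big\{\exp(1)\sum_{i\in\mathbb Z}\exp(-i^2)\Big\}^r<5^r.$$

Thus $P(\|H_IF\|\le2\eta_0\sqrt r)\le(5/D)^{er}\le D^{-0.99er}$.

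Since $\|H_I\|\le D\sqrt{2kr}$, it suffices to let $F$ range over a net whose size does not depend on $N$. By (A.1), there are at most $CD^{0.918er}$ sets $I$. A union bound proves the claim.

From now on, suppose that (A.2) holds and that $I^*$ is the only valid transversal. This event has probability at least $1/5$ for large $N$.

**Step 2: A form with one sparse null direction.** A *cell* is an ordered pair of nodes that are either equal or in different groups. Regard a real array $X=(X_a)$ on the cells as an $L\times L$ matrix that is zero elsewhere. Let $V_g$ be the set of nodes in group $g$, and define

$$Q(X)=\frac1r\|HX\|_F^2+\|X-X^T\|_F^2+\sum_{i,g}\Big(\sum_{i'\in V_g}X_{ii'}-X_{ii}\Big)^2+\frac1{N^8}\Big\|\sum_iX_{ii}\ell_i\Big\|^2.$$

Let $G$ be the matrix of this quadratic form. Its entries are bounded by a constant and are integer multiples of $1/(rN^8)$.

Put $\mathcal A_0=I^*\times I^*$, so that $Q(1_{\mathcal A_0})=0$. We claim that every $X$ with at most $1.6k^2$ nonzero entries satisfies

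$$Q(X)=0\ \Longrightarrow\ X\text{ is a multiple of }1_{\mathcal A_0}, \tag{A.3}$$

$$Q(X)+\Big(\sum_aX_a\Big)^2\ge\lambda\|X\|_F^2, \tag{A.4}$$

where $\lambda>0$ depends only on $k$.

The first term of $Q$ depends only on the Gram matrix $\Gamma=H^TH/r$, restricted to the nodes that occur in the support of $X$. Allow $\Gamma$ to be any positive semidefinite matrix with entries bounded by $D^2$ that satisfies (A.2) in the form $\|F^T\Gamma_{II}F\|\ge\eta_0^2$.

Suppose that $X\ne0$ and that the first three terms of $Q$ vanish. Then $X$ is symmetric and its columns lie in the kernel of $\Gamma$. By (A.2) with $e=1$, each nonzero column has more than $0.9k$ nonzero entries. There are therefore fewer than $1.8k$ nonzero columns. By symmetry, all columns are supported on the set that indexes the nonzero ones. Now (A.2) with $e=2$ shows that $X$ has rank one, so $X=\pm\phi\phi^T$ for a vector $\phi$.

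Distinct nodes of one group do not form a cell, so $\phi$ has at most one nonzero entry per group. If $\phi_i\ne0$, the third term gives $\sum_{i'\in V_g}\phi_{i'}=\phi_i$ for every $g$. Thus $X$ is a nonzero multiple of $1_{I\times I}$ for a transversal $I$. In particular, $\sum_aX_a\neq0$.

If $Q(X)=0$ for the actual tags, the first and fourth terms show that $I$ is valid. This proves (A.3).

For (A.4), there are finitely many supports up to a relabeling of nodes within groups. For each of them, the admissible pairs $(\Gamma,X)$ with $\|X\|_F=1$ form a compact set that does not depend on $N$. On this set, the first three terms plus $(\sum_aX_a)^2$ form a continuous, strictly positive function. This proves (A.4).

**Step 3: The predictors and condition (C3).** Let $(v_a)$ be centered normal with covariance matrix $G$. It can be generated from the sum of squares defining $Q$, and $\sum_{a\in\mathcal A_0}v_a=0$. Let $s$, $\varepsilon$ and $u_{a,2},\dots,u_{a,m}$ be further independent standard normal variables.

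For an $m\times m$ matrix $W$ and $\theta\in\mathbb R^m$, give each cell $a$ the $m$ predictors

$$\mathbf x_a=W\mathbf f_a+\theta s,\qquad \mathbf f_a=(v_a,u_{a,2},\dots,u_{a,m})^T. \tag{A.5}$$

Attach to them the item of the first node of $a$, and put $y=s+\varepsilon$. Let $\mathcal A$ consist of the $d_0=mk^2$ predictors whose cells lie in $\mathcal A_0$.

First take $\theta=\theta_0=m^{-1/2}\mathbf 1$, and let $W=W_0$ be orthogonal with first column $\theta_0$. Until the last two paragraphs of this step, constants depend on $k$ but not on $m$.

All entries of $\Sigma-I$ are $O(1/m)$. Hence $\|\Sigma_{TT}\|\le C$ for $|T|\le d_0+2$. For coefficients $b=(b_a)$ with $b_a\in\mathbb R^m$, put $X_a=\theta_0^Tb_a$. Then

$$b^T\Sigma b=Q(X)+\Big(\sum_aX_a\Big)^2+\sum_a(\|b_a\|^2-X_a^2). \tag{A.6}$$

Suppose that $b$ has at most $d_0+2$ nonzero entries. Write $b=b'+b''$, where $b'$ consists of the blocks with more than $2m/3$ nonzero entries.

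Each block of $b''$ has $X_a^2\le2\|b_a\|^2/3$, so (A.6) gives $\|b''\|^2\le3b^T\Sigma b$. The vector $b'$ occupies at most $1.5k^2+1\le1.6k^2$ cells. By (A.4) and (A.6),

$$\min(\lambda,1)\|b'\|^2\le b'^T\Sigma b'\le2b^T\Sigma b+2C\|b''\|^2.$$

It follows that

$$C^{-1}I\le\Sigma_{TT}\le CI\qquad(|T|\le d_0+2). \tag{A.7}$$

This bounds the partial correlations among the predictors away from one. By (2.2), those involving $y$ have square at most $1/2$. Thus (C3) holds for some $\tau<1$.

To make $\tau$ small, write $\Sigma_{TT}=I+\Delta$. Each row of $\Delta$ has squared length $O(1/m)$, and

$$\Sigma_{TT}^{-1}=I-\Delta+\Delta\Sigma_{TT}^{-1}\Delta.$$

So all entries of $\Sigma_{TT}^{-1}-I$ are $O(1/m)$, as are the partial correlations among the predictors. For $T=S\cup\{j\}$, let $\theta_T=\operatorname{cov}(x_T,y)$. Then

$$\rho(y,x_j|x_S)=(\Sigma_{TT}^{-1}\theta_T)_j\left\{\frac{\operatorname{var}(x_j|x_S)}{\operatorname{var}(y|x_S)}\right\}^{1/2}, \tag{A.8}$$

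which is $O(m^{-1/2})$ because $|T|/m=O(1)$. Hence $\tau\to0$ as $m\to\infty$.

All covariances in (A.5) are polynomials in $(W,\theta)$ with bounded coefficients. The bounds above therefore persist, with adjusted constants, on a box $\mathcal B$ around $(W_0,\theta_0)$ that depends only on $k$ and $m$.

Take $\mathcal B$ small enough that $W$ is invertible. Let $w^T$ be the first row of $W^{-1}$, which is close to $\theta_0^T$. Then

$$\sum_{a\in\mathcal A_0}w^T\mathbf x_a=k^2(w^T\theta)s.$$

This gives (G1), with the coefficients $\beta_j$ bounded and bounded away from zero. Condition (G2) follows from (A.7).

**Step 4: Condition (C2).** Fix $T$ with $|T|\le d_0+1$ and $\mathcal A\not\subseteq T$, and fix $j\in T$. Write $\Sigma_{TT}=E_T+\theta_T\theta_T^T$, where $E_T$ is the covariance matrix of the terms $W\mathbf f_a$, restricted to $T$.

Let $P_{T,j}(W,\theta)$ be the determinant of $E_T$ with column $j$ replaced by $\theta_T$. It is a polynomial of bounded degree. Cramer's rule and column operations give

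$$(\Sigma_{TT}^{-1}\theta_T)_j=P_{T,j}(W,\theta)/\det\Sigma_{TT}. \tag{A.9}$$

We show that $P_{T,j}$ is not identically zero. For this purpose we may use parameters outside $\mathcal B$.

By symmetry, assume that $j=(a_0,m)$. Take $\theta=(0,\dots,0,1)^T$ and $\zeta>0$. Choose $W$ so that the entries of $W\mathbf f_a$ are, in order,

$$v_a-\sum_{i=2}^{m-1}u_{a,i}-\zeta u_{a,m},\qquad v_a+u_{a,i}-\zeta u_{a,m}\quad(2\le i<m),\qquad u_{a,m}.$$

For $b$ supported on $T$, now put $X_a=\sum_{i<m}b_{a,i}$. Then

$$b^TE_Tb=Q_1(b)+\sum_a(b_{a,m}-\zeta X_a)^2,\qquad Q_1(b)=Q(X)+\sum_a\sum_{i=2}^{m-1}(b_{a,i}-b_{a,1})^2.$$

Regard $Q_1$ as a form in the coordinates with $i<m$. A null vector of $Q_1$ is constant over these $m-1$ positions in each cell. It therefore occupies at most $(d_0+1)/(m-1)\le1.6k^2$ cells. By (A.3), the null space is either zero or the line on which $X$ is a multiple of $1_{\mathcal A_0}$.

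Let $\mathcal C=\{a:(a,m)\in T\}$. In the second case, $T$ contains the first $m-1$ predictors of every cell of $\mathcal A_0$. Since $\mathcal A\not\subseteq T$, the set $\mathcal A_0\setminus\mathcal C$ is then nonempty. In both cases, $E_T$ is positive definite.

The vector $E_T^{-1}\theta_T$ minimizes $b^TE_Tb-2\theta_T^Tb$. Minimizing first over the last positions gives $b_{a,m}=1+\zeta X_a$ for $a\in\mathcal C$. Rescale the remaining coordinates by $\tilde b=\zeta b$, and put $Y=\zeta X$. They minimize

$$\zeta^{-2}Q_1(\tilde b)+\sum_{a\notin\mathcal C}Y_a^2-2\sum_{a\in\mathcal C}Y_a.$$

For $\zeta\le1$, this objective dominates its coercive version at $\zeta=1$, and its minimum is at most zero. The minimizers are therefore bounded. As $\zeta\to0$, they converge to the unique minimizer over the null space of $Q_1$. In the two cases above, this limit has

$$Y=0\qquad\text{or}\qquad Y=\frac{|\mathcal A_0\cap\mathcal C|}{|\mathcal A_0\setminus\mathcal C|}\,1_{\mathcal A_0}.$$

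Thus $(E_T^{-1}\theta_T)_j=1+Y_{a_0}$ has a limit of at least one. So $P_{T,j}\not\equiv0$.

There are exponentially many pairs $(T,j)$, but they give only $\operatorname{poly}(N)$ distinct polynomials. Indeed, $P_{T,j}$ is determined by the pattern of cells and positions in $T$, together with a submatrix of $G$ of bounded size. Each entry of $G$ has $\operatorname{poly}(N)$ possible values.

Draw $(W,\theta)$ uniformly from the points of $\mathcal B$ whose coordinates are multiples of $N^{-C}$, for a large integer $C$. By the Schwartz–Zippel lemma, none of the polynomials vanishes, with probability $1-o(1)$. Their values are then nonzero rationals with denominators at most $\operatorname{poly}(N)$. By (A.7)–(A.9),

$$|\rho(y,x_j|x_S)|\ge1/\operatorname{poly}(N)\qquad\text{if }|S|\le d_0\text{ and }\mathcal A\not\subseteq S\cup\{j\}.$$

If $\mathcal A\subseteq S\cup\{j\}$, the regression coefficient in (A.8) is $\beta_j$. It is bounded away from zero when $j\in\mathcal A$, and it is zero when $\mathcal A\subseteq S$.

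By Lemma 2 and (A.7), the regular model satisfies (C1)–(C3) with $c=1/\operatorname{poly}(N)$ and a slightly larger $\tau$. These conditions survive the deletion of inactive predictors. If $p'\ge2^{\delta N/(2k)}$ predictors remain, then $c\ge(\log p')^{-C}$ for a suitable $C$.

By (A.1), the encoding has the required running time. It succeeds with probability at least $1/6$, so Lemma 3 completes the proof. ∎

## Appendix B: Proofs of Theorems 2 and 3

**Proof of Theorem 2(a).** Run Algorithm 1 with the population partial correlations. By (C2) and (2.2), each addition multiplies the residual variance by at most $1-c^2$. That variance is always at least $(1-R^2)\operatorname{var}(y)$, so $K+1$ additions are impossible.

Step 2 therefore ends with $|S|\le K$ and $\rho(y,x_j|x_S)=0$ for all $j\notin S$. Condition (C1) gives $\mathcal A\subseteq S$, and Step 3 returns $\mathcal A$.

This population run is a deterministic sequence of at most $(K+2)p$ tests. The sample run follows it if each of these estimates is within $c/2$ of its target. The bound follows from (2.3). ∎

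**Proof of Theorem 2(b).** Put $k=K/2$, and again assume that the instance has a solution.

**Step 1: A matrix with one short dependence.** Append $ke_g-\mathbf 1\in\mathbb Z^k$ to the label of each item of group $g$, where $e_g$ is a coordinate vector. Read the extended label of item $a$ as the signed digits of an integer $t_a$ in base $12kN^3+1$. Then $k$ items satisfy $\sum t_a=0$ exactly when they come from different groups and form the solution.

Keep one item for each value of $t_a$. By uniqueness of the solution, no solution item is lost. Put

$$\mathbf v_a=(1,t_a,\dots,t_a^{k-2},t_a^k)^T.$$

Any $k-1$ of these vectors are independent. The determinant of any $k$ of them is, up to sign, $(\sum t_a)\prod_{a<a'}(t_{a'}-t_a)$.

Give each item the two columns $(\mathbf v_a^T,\pm e_a^T)^T$, where $e_a$ is a coordinate vector private to that item. Let $\mathcal A$ index the $K$ columns of the solution. A linear dependence must use both columns of an item with equal coefficients. Hence a set $T$ of at most $K+1$ columns is independent unless $T\supseteq\mathcal A$. Let $b$ be a dependence supported on $\mathcal A$. It is unique up to scale, and all of its entries on $\mathcal A$ are nonzero.

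Multiply on the left by a random matrix with $K+1$ rows and independent entries uniform on $\{1,\dots,2^{N^2}\}$. Call the result $V$. Draw integers $q_1,\dots,q_p$ independently from the same set.

There are $2^{O(N)}$ sets $T$. By the Schwartz–Zippel lemma, the following hold with probability $1-o(1)$:

- $\sum_jq_jb_j\ne0$;
- for each $T\not\supseteq\mathcal A$ with $|T|\le K+1$, the first $|T|$ rows of $V_T$ form a nonsingular matrix.

Also $Vb=0$, and all these numbers have $\operatorname{poly}(N)$ bits.

**Step 2: The model.** Choose rational $c'>c$ and $R'<R$ in $(0,1)$ with $(1-c'^2)^{K+1}>1-R'^2$. Let $u_1,\dots,u_{K+2}$ be independent standard normal variables. Put $s=\sum_i\alpha_iu_i$, where

$$\alpha_i^2=c'^2(1-c'^2)^{i-1}\quad(i\le K+1),\qquad \alpha_{K+2}^2=(1-c'^2)^{K+1}-(1-R'^2)>0.$$

Take $\sigma^2=1-R'^2$, so that $y=s+\varepsilon$ has variance one. With $\omega=2^{-N^C}$ and $C$ large, define

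$$x_j=\sum_{i=1}^{K+1}\omega^iV_{ij}u_i+\omega^{K+2}q_js.$$

Then $\sum_jb_jx_j=\omega^{K+2}(\sum_jq_jb_j)s$, which gives (G1).

The variables $u_1,\dots,u_{K+1},s$ are linearly independent. For $|T|\le K+1$, a dependence among $x_T$ would lie in the kernel of $V_T$, and hence be a multiple of $b$. It would also be orthogonal to $(q_j)$, so it must be zero. Thus $x_T$ is the image of a fixed nondegenerate normal vector under a rational matrix of full row rank with $\operatorname{poly}(N)$-bit entries. This gives (G2).

**Step 3: The partial correlations.** Let $T\not\supseteq\mathcal A$ have size $l\le K+1$. The inverse of the top $l\times l$ block of $V_T$ has entries at most $2^{\operatorname{poly}(N)}$. Apply this inverse to the row vector $x_T^T$, and divide the $i$th resulting variable by $\omega^i$.

This produces a basis of the span of $x_T$ whose $i$th member is within $\omega2^{\operatorname{poly}(N)}=o(1)$ of $u_i$ in $L^2$. Therefore, uniformly in $T$,

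$$\operatorname{var}(y|x_T)=(1-c'^2)^{|T|}+o(1).$$

If $T\supseteq\mathcal A$, then $\operatorname{var}(y|x_T)=1-R'^2<(1-c'^2)^{K+1}$.

By (2.2), every $\rho(y,x_j|x_S)$ with $|S|\le K$ and $S\not\supseteq\mathcal A$ is at least $c'-o(1)$ in absolute value. The others are zero. By Lemma 2, the regular model belongs to $\mathcal F_p$, and the defining conditions survive the deletion of inactive predictors. Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Take an instance of U, check $\mathbf z=0$ directly, and put $p=N+1$. For each $k\in\{1,\dots,N\}$, we construct a covariance matrix that detects a solution with exactly $k$ ones. Put

$$\tilde B=kB-\mathbf b\mathbf 1^T,\qquad \Delta=N^{-12}\tilde B^T\tilde B,\qquad \nu=N^{-2},\qquad \mu=\frac{\nu}{1+\nu k}.$$

The entries of $\tilde B$ are at most $4N^3$ in absolute value, so $\|\Delta\|\le16N^{-4}$. Give $(x_1,\dots,x_N,x_p,y)$ the covariance matrix

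$$\Psi=\begin{pmatrix}I_N+\Delta&0&0\\0&1&-\mu\\0&-\mu&1\end{pmatrix}+\nu\mathbf 1\mathbf 1^T.$$

Its eigenvalues are $1+O(1/N)$.

Each row of $\Psi-I$ has squared length $O(N^{-3})$. The inverse identity used in Step 3 of Appendix A gives, uniformly over all index sets $T$,

$$\Psi_{TT}^{-1}=I-(\Psi-I)_{TT}+O(N^{-3})\quad\text{entrywise}.$$

Hence every pair other than $(x_p,y)$ has partial correlation $\{1+o(1)\}N^{-2}$, whatever the conditioning set.

For the remaining pair, let $S\subseteq\{1,\dots,N\}$ and $f(S)=\mathbf 1^T(I+\Delta_{SS})^{-1}\mathbf 1$. The Sherman–Morrison formula gives

$$\operatorname{cov}(y,x_p|x_S)=\frac{\nu}{1+\nu f(S)}-\mu=\frac{\nu^2\{k-f(S)\}}{(1+\nu k)\{1+\nu f(S)\}}. \tag{B.1}$$

Moreover, $|S|-f(S)=\mathbf 1^T\Delta_{SS}(I+\Delta_{SS})^{-1}\mathbf 1$. Since $0\le\Delta\le I$,

$$\tfrac12N^{-12}\|\tilde B1_S\|^2\le|S|-f(S)\le N^{-12}\|\tilde B1_S\|^2\le16N^{-3}.$$

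If $|S|\ne k$, then $|k-f(S)|\ge1/2$. If $|S|=k$, then $\tilde B1_S=k(B1_S-\mathbf b)$. In that case $k-f(S)$ is zero when $1_S$ solves the system, and it is at least $N^{-12}/2$ otherwise. By (B.1), every nonzero partial correlation is at least $p^{-17}$ in absolute value for large $N$.

If no solution has $k$ ones, no partial correlation vanishes. The distribution is then faithful to a complete DAG.

Otherwise, let $S^*$ be the support of the solution. The only zero partial correlation is $\rho(y,x_p|x_{S^*})$. Order the variables as $x_{S^*}$, $x_p$, $y$, and then the rest. Take the complete DAG in this order and delete the edge $x_p\to y$.

The only nonadjacent pair in this graph is $(x_p,y)$. Its common parents are $x_{S^*}$, and all other variables are common children. So $S^*$ is its only d-separating set, and the distribution is faithful to this DAG.

Thus $x_p$ fails to be a neighbor of $y$ exactly when the system has a solution with $k$ ones. Trying all $k$, with amplification, decides U. Both assertions follow from Lemma 1. ∎
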